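\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Sys}{\mathcal{S}}

\begin{document}

\begin{abstract}
An interpolation-inspired closure certificate (ICC) is a chain of functions on state pairs that proves persistence, or an LTL formula, for a discrete-time system. Its last function must be inductive and must also serve as a ranking function. We show that these requirements can be impossible to meet. A quartic map of an interval visits a set at most once, even under small perturbations, yet has no polynomial ICC of any length or degree. A planar extension has no continuous ICC.

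We introduce diagonal ICCs, which use no ranking function and in which the inductive member of the chain may depend on the target state. For continuous functions on compact state sets they are sound and include all ICCs. They are also complete for robust specifications. If a system in the unit ball of $\R^n$ satisfies an LTL formula under perturbations of size $\delta\in(0,1]$, then a chain of two polynomials proves the formula, for any B\"uchi automaton for its negation. A chain of $n+1$ polynomials achieves degree $O_n(1/\delta)$ independently of the automaton, and this dependence on $\delta$ is optimal. For polynomial systems with semi-algebraic data, we also obtain a convex sum-of-squares hierarchy that is sound and verifies every robustly satisfied formula.
\end{abstract}

\title[Diagonal Closure Certificates]{Diagonal Closure Certificates for Robust LTL Specifications}
\author{Claude}
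\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Closure certificates (CCs)~\cite{MTZ24} verify a dynamical system against a formula of linear temporal logic (LTL) without building a finite abstraction. A CC is a function $\Tt(x,y)$ that is nonnegative whenever $y$ can be reached from $x$. A ranking condition on $\Tt$ then shows that a given set is visited only finitely often. This property is called persistence, and LTL verification reduces to it through a product with an automaton. In practice $\Tt$ is a polynomial found by sum-of-squares (SOS) programming.

Oumer, Murali and Zamani~\cite{ICC} replace the single function by a chain $\Tt_0,\dots,\Tt_k$, called an interpolation-inspired closure certificate (ICC). Their main theorems state that an ICC implies persistence, and hence the LTL formula. These are sufficient conditions only. If a search fails, one raises $k$ or the degree, with no guarantee of eventual success.

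We show that such a search can fail forever on very simple systems, and we give a rule with weaker conditions for which a polynomial certificate exists whenever the specification holds robustly. The rule makes two changes. The ranking condition is kept only on the diagonal, where it reduces to a sign test. In addition, the chain may become inductive at an index that depends on the target state $y$. We call the resulting certificates \emph{diagonal ICCs} (DICCs). State sets are compact throughout, and our results are as follows.
\begin{enumerate}
\item[(i)] DICCs, which are continuous by definition, imply persistence and LTL specifications (Theorems~\ref{thm:sound} and~\ref{thm:ltl}). Every continuous ICC is a DICC.
\item[(ii)] A specification holds robustly if and only if it has a strict polynomial DICC with $k=1$. For a system in the unit ball of $\R^n$, a robustness margin $\delta\le1$ and an automaton with state set $\Qq$, degree $O(\delta^{-1}(n\log(2/\delta)+\log|\Qq|))$ suffices. With $k=n$, degree $C_n/\delta$ suffices for every automaton (Theorems~\ref{thm:complete} and~\ref{thm:ltl}). No regularity of the dynamics or the labeling is needed.
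\item[(iii)] For $\delta\le1/60$, some persistence problems need degree above $n/(60\delta)$ for every $k$ (Theorem~\ref{thm:lower}). Also, $k=0$ does not always suffice at any degree (Proposition~\ref{prop:rigid}).
\item[(iv)] For polynomial dynamics and semi-algebraic data, the construction behind (ii) yields a convex SOS hierarchy that is sound, and complete for robustly satisfied formulae (Theorem~\ref{thm:sos}).
\item[(v)] The earlier rules are incomplete for robust persistence. One scalar system has a DICC of degree four but no polynomial CC, ICC, disjunctive CC or vector CC. A planar system has a polynomial DICC but no continuous ICC (Section~\ref{sec:cases}).
\end{enumerate}

\vspace{0.5em}\noindent\textbf{Related works.}
The closest results are the soundness theorems for CCs~\cite{MTZ24}, ICCs~\cite{ICC}, disjunctive CCs~\cite{MOZ25} and vector CCs~\cite{VCC}. All descend from the transition invariants of Podelski and Rybalchenko~\cite{PR04}, and our soundness proof is a compactness version of their disjunctive well-foundedness argument. Detecting inductiveness at any member of a chain is an idea from IC3~\cite{Bra11}, which followed interpolation-based model checking~\cite{McM03}. Here that member also varies with the target state.

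Converse results for temporal specifications are known for other kinds of proof. B\"uchi ranking functions~\cite{CGG24} are complete when arbitrary functions are allowed, and the accompanying algorithm is semi-complete relative to the existence of a polynomial witness. Co-B\"uchi barrier certificates~\cite{MTZ23} use one function for each value of a visit counter, and their converse uses discontinuous functions. Liu~\cite{Liu17} showed that finite abstractions are complete for robust linear-time properties, and robust safety implies the existence of barrier functions~\cite{Rat18,Liu22}. We adopt robustness as the hypothesis in the same spirit. To our knowledge, no completeness theorem or degree bound was known for polynomial closure certificates of LTL specifications.

Several of our tools are classical. These are perturbed orbits as in Conley's theory~\cite{Con78}, the numbering of states by the accepting states they reach (see, e.g.,~\cite{WHP20}), Chebyshev needle polynomials~\cite{KS92}, dimension counting for sign patterns, and the diameter bound of bounded model checking~\cite{BCCZ99}.

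\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $|S|$ for the cardinality of a set. A subset $P$ of $S$ is an $r$-net of $S$ if every point of $S$ is within distance $r$ of a point of $P$. The symbol $C_n$ denotes a constant that depends only on $n$ and may change between occurrences. Degree means total degree.

\subsection{Discrete-time Dynamical System}
A system is a tuple $\Sys=(\Xx,\Xx_0,f)$, where $\Xx\subseteq\R^n$ is nonempty and compact, $\Xx_0\subseteq\Xx$ is the initial set, and $f\subseteq\Xx\times\Xx$ is an arbitrary transition relation. Except in Section~\ref{sec:cases}, we scale $\Xx$ to lie in the closed unit ball. The next definition covers both a system and its product with an automaton.

\begin{definition}[Persistence problem]
A \emph{problem} consists of a state set $\Zz=\Xx\times\Qq$ with $\Qq$ a finite nonempty set of modes, an initial set $\Zz_0\subseteq\Zz$, a relation $F\subseteq\Zz\times\Zz$, and a compact set $V\subseteq\Zz$. It is \emph{persistent} if every infinite $F$-path from $\Zz_0$ visits $V$ only finitely often.
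\end{definition}

We write $z\to z'$ for $(z,z')\in F$. If there is only one mode, we identify $\Zz$ with $\Xx$ and $F$ with $f$. A function on $\Zz$ or $\Zz\times\Zz$ is called a polynomial if it is one for each choice of modes. The distance $d((x,q),(y,p))$ is $\|x-y\|$ if $q=p$ and $\infty$ otherwise, and $B(z,r)$ is the closed ball in $\Zz$. By comparing volumes, a subset of $\Zz$ whose pairwise distances exceed $r$ has at most
\begin{equation}\label{eq:N}
N(r):=|\Qq|\,\lceil 1+2/r\rceil^n
\end{equation}
elements. In particular, $V$ has an $r$-net with at most $N(r)$ elements.

\begin{definition}[Robustness]
For $\delta\ge0$, let $F_\delta$ be the set of pairs in $B(u,\delta)\times B(u',\delta)$ for some $u\to u'$. A problem is \emph{$\delta$-robust} if it is persistent with $F_\delta$ in place of $F$. It is \emph{robust} if it is $\delta$-robust for some $\delta>0$.
\end{definition}

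We have $(F_a)_b\subseteq F_{a+b}$. Moving each endpoint of an $F_a$-path of positive length by at most $b$ gives an $F_{a+b}$-path. An \emph{$F_\delta$-lasso} is an $F_\delta$-path from $\Zz_0$ to some $y\in V$, together with an $F_\delta$-path of positive length from $y$ to itself. A $\delta$-robust problem has no $F_\delta$-lasso.

\subsection{Formal Specifications and Verification Results}

\subsubsection{Linear Temporal Logic}\label{sec:ltl}
Let $\Ll:\Xx\to\Sigma$ be a labeling by a finite alphabet and $\phi$ an LTL formula. A \emph{$\delta$-trace} of $\Sys$ is a word $(\Ll(u_0),\Ll(u_1),\dots)$ for which there are $x_t\in\Xx$, with $x_0\in\Xx_0$, and $u_t'\in f(u_t)$ such that
\[
\|x_t-u_t\|\le\delta\quad\text{and}\quad\|x_{t+1}-u'_t\|\le\delta\qquad\text{for all }t.
\]
The system satisfies $\phi$ \emph{$\delta$-robustly} if every $\delta$-trace satisfies $\phi$, and \emph{robustly} if this holds for some $\delta>0$. The case $\delta=0$ is ordinary satisfaction, written $\Sys\models_\Ll\phi$.

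Let $\Aa=(\Sigma,\Qq,\Qq_0,\Delta,\Qq_F)$ be a nondeterministic B\"uchi automaton (NBA) for $\neg\phi$. The product $\Sys\otimes\Aa$ is the problem with $\Zz_0=\Xx_0\times\Qq_0$ and $V=\Xx\times\Qq_F$, in which $(x,q)\to(x',q')$ when $x'\in f(x)$ and $q'\in\Delta(q,\Ll(x))$. An infinite $F_\delta$-path from $\Zz_0$ consists of a sequence $(x_t)$ as above and a run of $\Aa$ on an associated $\delta$-trace. Hence, for all $\delta\ge0$,
\begin{equation}\label{eq:product}
\Sys\text{ satisfies }\phi\ \delta\text{-robustly}\iff\Sys\otimes\Aa\text{ is }\delta\text{-robust}.
\end{equation}

\subsubsection{Existing closure certificates}
\begin{definition}[ICC {\cite[Definitions 3.2 and 3.3]{ICC}}]
Functions $\Tt_0,\dots,\Tt_k:\Zz\times\Zz\to\R$ form an ICC of order $k$ if there is $\eta>0$ such that, for all $z\to z'$, $y\in\Zz$, $z_0\in\Zz_0$ and $v,v'\in V$:
\begin{align}
&\Tt_0(z,z')\ge0,\label{eq:i1}\\
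&\Tt_i(z',y)\ge0\implies\Tt_{i+1}(z,y)\ge0\qquad(0\le i<k),\label{eq:i2}\\
&\Tt_k(z',y)\ge0\implies\Tt_k(z,y)\ge0,\label{eq:i3}\\
&\Tt_k(z_0,v)\ge0\ \wedge\ \Tt_k(v,v')\ge0\implies\Tt_k(z_0,v')\le\Tt_k(z_0,v)-\eta.\label{eq:i4}
\end{align}
\end{definition}

\begin{theorem}[ICCs imply Persistence {\cite[Theorems 8 and 9]{ICC}}]\label{thm:old}
A problem with an ICC is persistent. In particular, an ICC for $\Sys\otimes\Aa$ implies $\Sys\models_\Ll\phi$.
\end{theorem}

A CC is an ICC of order $0$. A \emph{disjunctive CC}~\cite[Definition 2]{MOZ25} satisfies \eqref{eq:i1} and \eqref{eq:i3} with $k=0$. It splits $V$ into finitely many pieces and imposes \eqref{eq:i4} within each piece, with a separate ranking function in the conclusion. A \emph{vector CC}~\cite[Definition 3.4]{VCC} is a vector-valued function $\mathbf T$ such that, for a constant matrix $A$ with nonnegative entries,
\begin{equation}\label{eq:vcc}
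\mathbf T(z,z')\ge0,\qquad \mathbf T(z,y)\ge A\,\mathbf T(z',y)\qquad(z\to z',\ y\in\Zz).
\end{equation}
In addition, whenever $\mathbf T(z_0,v)\ge0$ and $\mathbf T(v,v')\ge0$, some component must satisfy the conclusion of \eqref{eq:i4}.

\section{Diagonal Closure Certificates}

\subsection{DICCs for Persistence}

\begin{definition}[DICC]
A DICC of order $k$ consists of continuous functions $\Tt_0,\dots,\Tt_k:\Zz\times\Zz\to\R$ and compact, possibly empty, sets $V_0,\dots,V_k$ with union $V$ such that, for all $z\to z'$ and $z_0\in\Zz_0$:
\begin{align}
&\Tt_0(z,z')\ge0&&\text{if }z'\in V,\label{eq:d1}\\
&\Tt_i(z',y)\ge0\implies\Tt_{i+1}(z,y)\ge0&&\text{for }0\le i<k,\ y\in V,\label{eq:d2}\\
&\Tt_j(z',y)\ge0\implies\Tt_j(z,y)\ge0&&\text{for }0\le j\le k,\ y\in V_j,\label{eq:d3}\\
&\min\big(\Tt_j(z_0,y),\Tt_j(y,y)\big)<0&&\text{for }0\le j\le k,\ y\in V_j.\label{eq:d4}
\end{align}
It is \emph{strict} if \eqref{eq:d1}--\eqref{eq:d3} hold for all $(z,z')$ in the closure of $F$, with $>0$ in their conclusions.
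\end{definition}

A continuous ICC is a DICC with $V_k=V$ and all other sets empty, because \eqref{eq:i4} with $v=v'$ is \eqref{eq:d4}. For the same reason, a continuous disjunctive CC is a DICC of order $0$. So is the minimum of the components of a continuous vector CC. Thus, for continuous functions and compact $V$, Theorem~\ref{thm:sound} below contains Theorem~\ref{thm:old} and its disjunctive and vector versions.

\begin{lemma}\label{lem:path}
For a DICC, if an $F$-path of length greater than $j$ leads from $z$ to $y\in V_j$, then $\Tt_j(z,y)\ge0$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:d1} to the last transition, \eqref{eq:d2} to the $j$ transitions before it, and \eqref{eq:d3} to the remaining ones, moving backwards along the path.
\end{proof}

\begin{theorem}[DICCs imply Persistence]\label{thm:sound}
A problem with a DICC is persistent. A problem with a strict DICC is robust.
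\end{theorem}
\begin{proof}
Suppose that a path $(z_0,z_1,\dots)$ from $\Zz_0$ visits $V$ infinitely often. Then it visits some $V_j$ infinitely often. By compactness there are times $t_1<t_2<\cdots$ with $t_1>j$, $t_{m+1}-t_m>j$ and $z_{t_m}\in V_j$, such that $z_{t_m}$ converges to some $y\in V_j$. Lemma~\ref{lem:path} gives $\Tt_j(z_0,z_{t_m})\ge0$ and $\Tt_j(z_{t_m},z_{t_{m+1}})\ge0$. In the limit, $\Tt_j(z_0,y)\ge0$ and $\Tt_j(y,y)\ge0$, contradicting \eqref{eq:d4}.

Now let the DICC be strict. It suffices to show that it is a DICC for $F_\delta$ for some $\delta>0$. Condition \eqref{eq:d4} does not involve $F$. If the claim fails, then one of \eqref{eq:d1}--\eqref{eq:d3}, with a fixed index, is violated by pairs $(z_m,z_m')\in F_{\delta_m}$ and targets $y_m$, where $\delta_m\to0$. Pass to a convergent subsequence. The limit pair lies in the closure of $F$. The premise of the violated condition holds in the limit, since $V$ and $V_j$ are closed, and the quantity in its conclusion is at most $0$. This contradicts strictness.
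\end{proof}

\subsection{Completeness of Polynomial DICCs}

Approximating a continuous CC by a polynomial does not give a converse, since its inductiveness need not survive small errors (see Proposition~\ref{prop:rigid}). Instead, we approximate a function with so few plateaus that, for each target, one of the available thresholds avoids them all.

\begin{theorem}[Robust persistence implies polynomial DICCs]\label{thm:complete}
Let a problem be $\delta$-robust, where $0<\delta\le1$.
\begin{enumerate}
\item[(a)] It has a strict DICC of order $1$ of the form
\[
\Tt_0(z,y)=W(z)-\lambda W(y)-1,\qquad\Tt_1=\Tt_0+\tfrac12,
\]
where $\lambda\in(0,1)$ and $W$ is a polynomial of degree at most $1080\,\delta^{-1}\ln N(\delta/4)$.
\item[(b)] It has a strict DICC of order $n$ whose functions are polynomials of degree at most $C_n/\delta$ that differ only by constants.
\end{enumerate}
Consequently, a problem is robust if and only if it has a strict polynomial DICC of order $1$.
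\end{theorem}

We prepare part (a) with two lemmas.

\begin{lemma}\label{lem:smooth}
Let $r,\varepsilon\in(0,1]$, let $H\ge1$ be an integer, and let $w:\Zz\to\{0,\dots,H\}$ be arbitrary. There is a polynomial $W$ of degree at most $4m$, where $m=\lceil\frac6r(n\ln\frac{16}r+\ln\frac{4H}\varepsilon)\rceil$, such that
\[
\min_{B(z,r)}w-\varepsilon\le W(z)\le\max_{B(z,r)}w+\varepsilon\qquad\text{for all }z\in\Zz.
\]
\end{lemma}
\begin{proof}
We treat each mode separately. Put $s=r/4$ and fix a finite $s$-net of $\Xx$. For $v\in\R^n$, let $\pi(v)$ be a nearest net point, with ties broken in a fixed order. Then $w\circ\pi$ is measurable. If $x\in\Xx$ and $\|v-x\|\le s$, then $\|\pi(v)-v\|\le2s$, so $\|\pi(v)-x\|\le r$.

Let $\mathsf C_m$ be the Chebyshev polynomial of the first kind, and set
\[
K(u)=\mathsf C_m\Big(1+\frac{s^2-\|u\|^2}{9}\Big)^2,\qquad\kappa=\int_{\|u\|\le s}K(u)\,du.
\]
For $s\le\|u\|\le3$ we have $0\le K(u)\le1$. For $\|u\|\le s/2$, the argument of $\mathsf C_m$ is at least $1+s^2/12$. Since $\mathsf C_m(1+a)\ge\frac12(1+\sqrt{2a})^m$ for $a\ge0$, and $1+s/\sqrt6\ge e^{s/3}$ for $0\le s\le1/4$, we get $K(u)\ge\frac14e^{2ms/3}$ there. Hence $\kappa\ge\frac14\omega_n(s/2)^ne^{2ms/3}$, where $\omega_n$ is the volume of the unit ball. Define
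\[
W(x)=\frac1\kappa\int_{\|v\|\le2}K(x-v)\,w(\pi(v))\,dv,
\]
a polynomial of degree at most $4m$. For $x\in\Xx$, the part of the integral over $\|v-x\|\le s$ contributes an average of values of $w$ on $B(x,r)$. The remaining part contributes an amount between $0$ and
\[
H\omega_n2^n/\kappa\le4H(16/r)^ne^{-mr/6}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:potential}
Let a problem be $3r$-robust, where $0<r\le1$. Put $N=N(r)$, $\lambda=1-1/(4N+2)$ and $\varepsilon=1/(10N)$. There is a polynomial $W$ of degree at most $270\,r^{-1}\ln N$ such that:
\begin{enumerate}
\item[(W1)] $W(z_0)\le2N+\varepsilon$ for all $z_0\in\Zz_0$;
\item[(W2)] if $z\to z'$, then $W(z')-\varepsilon\le m\le W(z)+\varepsilon$ for some integer $m$;
\item[(W3)] if $z\to z'\in V$, then $\lambda W(z')\le W(z)-2+2\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be an $r$-net of $V$ with $|P|\le N$. Let $R$ be the set of endpoints of $F_r$-paths, possibly of length zero, that start within distance $r$ of a point of $\Zz_0$. Let $P(u)$ be the set of points of $P$ reached from $u$ by an $F_r$-path of positive length. With $H=8N+4$, define
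\[
w(u)=2|P(u)|\quad\text{for }u\in R,\qquad w(u)=H\quad\text{for }u\notin R.
\]
Let $z\to z'$, $u\in B(z,r)$ and $v\in B(z',r)$, so that $(u,v)\in F_r$. We claim that
\begin{equation}\label{eq:w}
w(v)\le w(u),\qquad\text{and}\qquad\lambda w(v)\le w(u)-2\ \text{ if }z'\in V.
\end{equation}
If $u\notin R$, both statements follow from $w\le H$ and $\lambda H=H-2$. If $u\in R$, then $v\in R$ and $P(v)\subseteq P(u)$, which gives the first statement. For the second, choose $p\in P\cap B(z',r)$. Then $(u,p)\in F_r$, so $p\in P(u)$, and $p$ is reached from $\Zz_0$ by an $F_{2r}$-path. Suppose that $p\in P(v)$. As $d(v,p)\le2r$, moving the start of the path from $v$ to $p$ gives an $F_{3r}$-cycle at $p$, and hence an $F_{3r}$-lasso. So $p\notin P(v)$ and $w(v)\le w(u)-2$. This proves \eqref{eq:w}.

Take $W$ from Lemma~\ref{lem:smooth}. Property (W1) holds because $B(z_0,r)\subseteq R$. Properties (W2) and (W3) follow from \eqref{eq:w}, with $m=\min_{B(z,r)}w$. Finally, $N\ge(1+2/r)^n\ge3$ gives $(16/r)^n\le N^3$ and $4H/\varepsilon\le480N^2\le N^8$. The degree is therefore at most $4\lceil66r^{-1}\ln N\rceil\le270r^{-1}\ln N$.
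\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Put $r=\delta/4$. The closure of $F$ is contained in $F_r$. After replacing $F$ by its closure, we may thus assume that $F$ is closed and that the problem is $3r$-robust.

\emph{Part (a).} Take $W$, $N$, $\lambda$ and $\varepsilon\le1/8$ from Lemma~\ref{lem:potential}. Let $c_0=1$ and $c_1=1/2$, and define
\[
t_j(y)=\lambda W(y)+c_j,\qquad V_j=\{y\in V:\operatorname{dist}(t_j(y),\mathbb Z)\ge\tfrac14\}.
\]
Then $\Tt_j(z,y)=W(z)-t_j(y)$. The sets $V_0$ and $V_1$ are compact, and they cover $V$ because $t_0-t_1=1/2$.

Let $z\to z'$. If $z'\in V$, then (W3) gives $\Tt_0(z,z')\ge1-2\varepsilon>0$, which is \eqref{eq:d1}. By (W2), $\Tt_1(z,y)-\Tt_0(z',y)\ge\frac12-2\varepsilon>0$, which gives \eqref{eq:d2}.

For \eqref{eq:d3}, let $y\in V_j$ and $W(z')\ge t_j(y)$, and take $m$ from (W2). Then $t_j(y)\le m+\varepsilon$. Since $t_j(y)$ is at distance at least $1/4$ from $m$, it follows that $t_j(y)\le m-\frac14<W(z)$.

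For \eqref{eq:d4}, suppose that $\Tt_j(y,y)\ge0$. Then $W(y)\ge c_j/(1-\lambda)$, and so
\[
t_j(y)\ge\frac{c_j}{1-\lambda}\ge2N+1>W(z_0)
\]
by (W1). Thus $\Tt_j(z_0,y)<0$.

\emph{Part (b).} In each mode, take the standard (Freudenthal) triangulation of $\R^n$, scaled so that its simplices have diameter $r/2$. For a vertex $a$ in a given mode, let $\varphi_a$ be its piecewise linear hat function, extended by zero to the other modes. Put $\psi_a=\min(1,(n+1)\varphi_a)$, and keep the finitely many $a$ for which $\psi_a$ does not vanish on $\Zz$. Each $\psi_a$ is $(C_n/r)$-Lipschitz, and $\{\psi_a>0\}$ has diameter at most $r$. At any $y\in\Zz$, at most $n+1$ of the values $\psi_a(y)$ are nonzero and at least one equals $1$. So at most $n$ of them lie in $(0,1)$.

Let $A_a$ be the set of states from which an $F_r$-path of positive length leads to $V\cap\{\psi_a>0\}$. Define
\[
\beta_a(z)=\max\big(0,1-d(z,A_a)/r\big),\qquad G(z,y)=\max_a\min\big(\beta_a(z),\psi_a(y)\big),
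\]
where $d(z,\emptyset)=\infty$. This function has three properties.
\begin{enumerate}
\item[(G1)] If $z\to z'\in V$, then $G(z,z')=1$. Indeed, choose $a$ with $\psi_a(z')=1$. Then $z\in A_a$.
\item[(G2)] If $z\to z'$, then $G(z',y)\le s\le G(z,y)$, where $s$ is the largest element of $\{0\}\cup\{\psi_a(y):z\in A_a\}$. Indeed, if $\beta_a(z')>0$, then $(z,v)\in F_r$ for some $v\in A_a$, so $z\in A_a$.
\item[(G3)] If $z_0\in\Zz_0$ and $y\in V$, then $G(z_0,y)=0$ or $G(y,y)=0$. Indeed, $G(z,y)>0$ gives an $F_r$-path of positive length from $B(z,r)$ to $B(y,r)$, and hence an $F_{2r}$-path from $z$ to $y$. If both values were positive, there would be an $F_{2r}$-lasso.
\end{enumerate}

For each pair of modes, the formula for $G$ defines a $(C_n/r)$-Lipschitz function on $\R^{2n}$. By the multivariate Jackson theorem~\cite{NS64}, an $L$-Lipschitz function on the ball of radius $2$ in $\R^{2n}$ is uniformly within $C_nL/D$ of a polynomial of degree at most $D$, for every $D\ge1$. With $\theta=1/(n+2)$, we obtain a polynomial $\Tt$ of degree at most $C_n/\delta$ such that $|\Tt-G|\le\theta/4$ on $\Zz\times\Zz$. For $0\le j\le n$, set
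\[
\tau_j=(n+1-j)\theta,\qquad\Tt_j=\Tt-\tau_j,\qquad V_j=\{y\in V:|\psi_a(y)-\tau_j|\ge\theta/2\text{ for all }a\}.
\]
A value $\psi_a(y)$ in $(0,1)$ excludes $y$ from at most one $V_j$, and the values $0$ and $1$ exclude it from none. Hence the $n+1$ compact sets $V_j$ cover $V$.

Since $\theta\le\tau_j\le1-\theta$, property (G1) gives \eqref{eq:d1} strictly, and (G3) gives \eqref{eq:d4}. By (G2), $\Tt_{i+1}(z,y)\ge\Tt_i(z',y)+\theta/2$, which gives \eqref{eq:d2} strictly. Finally, let $y\in V_j$ and $\Tt(z',y)\ge\tau_j$. The number $s$ in (G2) satisfies $s\ge\tau_j-\theta/4$ and $|s-\tau_j|\ge\theta/2$. So $s\ge\tau_j+\theta/2$, and $\Tt_j(z,y)\ge\theta/4>0$. This is the strict form of \eqref{eq:d3}.

The last assertion of the theorem follows from part (a) and Theorem~\ref{thm:sound}.
\end{proof}

The dependence on $\delta$ in part (b) cannot be improved by using longer chains.

\begin{theorem}[Degree lower bound]\label{thm:lower}
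For every $n\ge1$ and $0<\delta\le1/60$, there is a $\delta$-robust problem with one mode, given by a continuous self-map of the unit ball of $\R^n$, such that every polynomial DICC of any order has degree greater than $n/(60\delta)$.
\end{theorem}
\begin{proof}
Let $P$ be a maximal subset of the ball $\Xx$ with pairwise distances at least $5\delta$. The balls of radius $5\delta$ around $P$ cover $\Xx$, so $|P|\ge(5\delta)^{-n}$. Fix $y\in P$ and put $D=\lfloor n/(60\delta)\rfloor$. The polynomials of degree at most $D$ form a space of dimension
\[
\binom{n+D}{n}\le\big(e(1+D/n)\big)^n\le\Big(\frac{e}{30\delta}\Big)^n<(10\delta)^{-n}\le|P|-1.
\]
Hence there are numbers $c_p$ for $p\in P\setminus\{y\}$, at least one of them negative, with $\sum_pc_pg(p)=0$ for every such polynomial $g$.

Let $\Xx_0=\{p:c_p<0\}$ and $V=\{y\}$. On the disjoint sets $B(p,2\delta)$, $p\in P$, let $f$ equal $p$ if $p\in\Xx_0$ and $y$ otherwise. Extend $f$ to a continuous self-map of $\Xx$ by Tietze's theorem and a radial retraction. An $F_\delta$-path from $p\in\Xx_0$ stays in $B(p,\delta)$, so the problem is $\delta$-robust.

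Given a DICC, choose $j$ with $y\in V_j$ and let $g=\Tt_j(\cdot,y)$. By Lemma~\ref{lem:path}, $g\ge0$ on $P\setminus\Xx_0$, which contains $y$. By \eqref{eq:d4}, $g<0$ on $\Xx_0$. Thus $\sum_pc_pg(p)>0$, and $g$ has degree greater than $D$.
\end{proof}

\subsection{DICCs for LTL Specifications}

\begin{theorem}[DICCs characterize robust LTL satisfaction]\label{thm:ltl}
Let $\Sys$ be a system whose compact state set lies in the unit ball of $\R^n$. Let $\Ll$ be any labeling, and let $\Aa$ be any NBA for $\neg\phi$, with state set $\Qq$. If $\Sys\otimes\Aa$ has a DICC, then $\Sys\models_\Ll\phi$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sys$ satisfies $\phi$ robustly;
\item[(ii)] $\Sys\otimes\Aa$ has a strict DICC;
\item[(iii)] $\Sys\otimes\Aa$ has a strict polynomial DICC of order $1$.
\end{enumerate}
If $\Sys$ satisfies $\phi$ $\delta$-robustly with $0<\delta\le1$, then the degree in \textup{(iii)} can be taken to be $O(\delta^{-1}(n\log(2/\delta)+\log|\Qq|))$, with an absolute constant. There is then also a strict polynomial DICC of order $n$ and degree at most $C_n/\delta$, independently of $\phi$ and $\Aa$.
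\end{theorem}
\begin{proof}
Apply Theorems~\ref{thm:sound} and~\ref{thm:complete} to $\Sys\otimes\Aa$, and use \eqref{eq:product} and \eqref{eq:N}.
\end{proof}

\section{Computation of Certificates}

The conditions of a DICC are implications, so they are not convex. However, the polynomial $W$ of Lemma~\ref{lem:potential} also satisfies linear inequalities that are by themselves sufficient for the specification. They allow $W$ to rise slightly at each step, and they compensate by covering slightly perturbed transitions.

Assume that $f:\Xx\to\Xx$ is a polynomial map. Assume also that $\Xx$, $\Xx_0$ and the closures $\Xx_\sigma$ of the label regions $\Ll^{-1}(\sigma)$ are each described by finitely many non-strict polynomial inequalities. Finite unions of such sets are handled by repeating the constraints below.

The quadratic module generated by $g_1,\dots,g_m$ consists of the polynomials $s_0+\sum_is_ig_i$ with all $s_i$ sums of squares. Putinar's theorem~\cite{Put93} states that, if one generator is a positive constant minus the squared norm of the variables, then the module contains every polynomial that is positive on $\{g_1\ge0,\dots,g_m\ge0\}$.

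Fix $r\in(0,1]$, and let $N=N(r)$ and $\lambda=1-1/(4N+2)$. Let $\mathcal M_0$ be generated by the inequalities of $\Xx_0$ and by $1-\|x\|^2$. Let $\mathcal M_\sigma$ be generated, in the variables $(x,u)$, by the inequalities for $x\in\Xx$ and $u\in\Xx_\sigma$ and by $r^2-\|x-u\|^2$ and $2-\|x\|^2-\|u\|^2$. The program $\mathrm P(r)$ asks for polynomials $W_q$, $q\in\Qq$, such that
\begin{align}
2N+1-W_q(x)&\in\mathcal M_0&&(q\in\Qq_0),\label{eq:s1}\\
W_q(x)-W_{q'}(f(u))+\tfrac1{4N}&\in\mathcal M_\sigma&&(q'\in\Delta(q,\sigma)),\label{eq:s2}\\
W_q(x)-\lambda W_{q'}(f(u))-1&\in\mathcal M_\sigma&&(q'\in\Delta(q,\sigma)\cap\Qq_F).\label{eq:s3}
\end{align}
For fixed degrees this is a semidefinite feasibility problem with no bilinear terms. Its constraints involve at most $2n$ variables, whereas the ranking condition \eqref{eq:i4} involves $3n$.

\begin{theorem}[A complete convex hierarchy]\label{thm:sos}
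Under these assumptions, if $\mathrm P(r)$ is feasible for some $r\in(0,1]$, then $\Sys\models_\Ll\phi$. Conversely, if $\Sys$ satisfies $\phi$ $\delta$-robustly, then $\mathrm P(r)$ is feasible for every $0<r\le\min(1,\delta/5)$, with $\deg W_q\le270\,r^{-1}\ln N(r)$.
\end{theorem}
\begin{proof}
Let $W(x,q)=W_q(x)$ solve $\mathrm P(r)$. Call a pair $(z,z')$ a \emph{jump} if $u\to z'$ for some $u\in B(z,r)$. By \eqref{eq:s2}, a jump raises $W$ by at most $1/(4N)$. By \eqref{eq:s3}, a jump into $V$ satisfies $\lambda W(z')\le W(z)-1$.

Suppose that a path $(z_0,z_1,\dots)$ of the product starts in $\Zz_0$ and visits $V$ infinitely often. We claim that, if $a<b$ and $d(c,z_a)\le r$, then $z_b$ is reached from $c$ by at least one and at most $N$ jumps. Put $a_0=a$ and $c_0=c$. While $a_i<b$, let $s_i$ be the largest index in $[a_i,b-1]$ with $d(z_{s_i},c_i)\le r$, and put $a_{i+1}=s_i+1$ and $c_{i+1}=z_{a_{i+1}}$. Each pair $(c_i,c_{i+1})$ is a jump, and the process ends with $a_m=b$ for some $m\ge1$. By the maximality of the $s_i$, the points $c_0,\dots,c_{m-1}$ have pairwise distances greater than $r$. So $m\le N$, as claimed.

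By compactness, choose $a<b$ with $z_a,z_b\in V$ and $d(z_a,z_b)\le r$, and put $y=z_b$. Applying the claim from $z_0$ to $y$ and using \eqref{eq:s1} gives $W(y)\le2N+\frac54$. The claim with $c=y$ gives a cycle of at most $N$ jumps at $y$, the last of which enters $V$. Therefore $\lambda W(y)\le W(y)+\frac14-1$, that is, $W(y)\ge3N+\frac32$. This is a contradiction, so $\Sys\models_\Ll\phi$ by \eqref{eq:product}.

Conversely, let $5r\le\delta$. The product with $F_{2r}$ in place of $F$ is $3r$-robust, and we take $W$ from Lemma~\ref{lem:potential} for this problem. Let $x\in\Xx$ and $u\in\Xx_\sigma$ with $\|x-u\|\le r$, and let $q'\in\Delta(q,\sigma)$. Since $f$ is continuous and $u$ is a limit of points with label $\sigma$, the pair $((x,q),(f(u),q'))$ belongs to $F_{2r}$. By (W1)--(W3), the polynomials in \eqref{eq:s1}--\eqref{eq:s3} are at least $1-\varepsilon$, $1/(20N)$ and $1-2\varepsilon$, respectively, on the relevant sets. Putinar's theorem completes the proof.
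\end{proof}

Thus, enumerating $r=1/m$ together with all degrees reaches a feasible program for every robustly satisfied formula. The degree bound concerns $W_q$ and not the SOS multipliers.

\section{Case Studies}\label{sec:cases}

Both examples are analyzed exactly. We keep their natural coordinates, since rescaling affects neither robustness nor the existence of certificates.

\subsection{A scalar system with no polynomial ICC}
Let
\[
f(x)=\frac{x^2(x-2)(7-x)}{24},\qquad\Xx=[-1,7],\quad\Xx_0=[0,7],\quad V=[-1,-\tfrac14].
\]
On $[-1,2]$ we have $-x^2\le f(x)\le0$. On $[0,7]$ we have $f\ge-2/5$, because $x^2(2-x)\le32/27$ on $[0,2]$ and $f\ge0$ on $[2,7]$. The identity
\[
160-24f(x)=\big(x^2-\tfrac92x-5\big)^2+\tfrac{15}4(x-6)^2
\]
gives $f\le20/3$. Hence $f$ maps $\Xx$ into itself.

Take $\delta=0.01$. By these bounds, an $F_\delta$-path from $\Xx_0$ never goes below $-0.41$, and an $F_\delta$-transition from $|x|\le0.41$ ends in $|x'|\le0.19$. So every such path visits $V$ at most once, and the problem is robust.

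A DICC of order $1$ is given by
\[
\Tt_0(x,y)=y-f(x),\quad\Tt_1(x,y)=y+x^2,\qquad V_0=[-1,-\tfrac12],\quad V_1=[-\tfrac12,-\tfrac14].
\]
Condition \eqref{eq:d1} is immediate. For any $y\in V$, the inequality $x^2<-y$ implies $|f(x)|\le x^2\le|x|$, and hence $f(x)^2<-y$. So \eqref{eq:d3} holds for $\Tt_1$ on all of $V$. Together with $\Tt_0\le\Tt_1$, this gives \eqref{eq:d2}. If $y\in V_0$ and $f(x')\le y$, then $x'<0$, so $x'\le f(x')\le y$. This is \eqref{eq:d3} for $\Tt_0$. Finally, $\Tt_0(x_0,y)\le-\frac1{10}$ for $y\in V_0$, and $\Tt_1(y,y)=y(1+y)<0$ for $y\in V_1$.

The negative results use the following facts. Since
\[
f(x)-x=-\tfrac1{24}\,x(x+1)(x-4)(x-6),
\]
the fixed points are $-1$, $0$, $4$ and $6$. By the intermediate value theorem, every $u\in(0,6)\setminus\{4\}$ has a preimage strictly between $u$ and $4$. Iterating gives a monotone backward orbit, whose limit is a fixed point and therefore equals $4$. Next, $f(6)=6$ and $f(13/2)<4$, so $f(b)=4$ for some $b\in(6,13/2)$. Since $f(11/2)>13/2$, we have $f(h)=b$ for some $h\in(4,11/2)$. Let $E\subset(4,6)$ be a monotone backward orbit of $h$. Then $E$ is infinite, and \emph{each point of $E$ is eventually mapped to $4$ and has a backward orbit converging to $4$}.

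\begin{proposition}\label{prop:rigid}
For every $k$, this problem has no DICC with $V_k=V$ in which $\Tt_k(\cdot,y)$ is real analytic on $\Xx$ for each $y\in V$. In particular, it has no polynomial DICC of order $0$, and no polynomial CC, ICC or disjunctive CC.
\end{proposition}
\begin{proof}
Suppose that such a DICC exists, and write $\Tt=\Tt_k$. For $y\in V$, the set $U_y=\{x\in\Xx:\Tt(x,y)<0\}$ is open in $\Xx$, and it is forward invariant by \eqref{eq:d3}. Therefore, for $x\in E$,
\begin{equation}\label{eq:hom}
x\in U_y\iff4\in U_y.
\end{equation}
Lemma~\ref{lem:path} gives $\Tt(-1,-1)\ge0$, so $\Tt(4,-1)<0$ by \eqref{eq:d4}. The point $-\frac14=f(1)$ has a backward orbit converging to $4$. So Lemma~\ref{lem:path} and continuity give $\Tt(4,-\frac14)\ge0$.

Let $y^*>-1$ be the least $y\in V$ with $\Tt(4,y)\ge0$. By \eqref{eq:hom}, $\Tt(\cdot,y)<0$ on $E$ for $-1\le y<y^*$, while $\Tt(\cdot,y^*)\ge0$ on $E$. By continuity, $\Tt(\cdot,y^*)$ vanishes on the infinite set $E$. Being analytic, it vanishes on $\Xx$. Then $\Tt(4,y^*)=\Tt(y^*,y^*)=0$, contradicting \eqref{eq:d4}.
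\end{proof}

\begin{proposition}
This problem has no polynomial vector CC, for any number of components and any nonnegative matrix $A$.
\end{proposition}
\begin{proof}
Let $\mathbf T$ be a polynomial solution of \eqref{eq:vcc}. Then $\mathbf T(x,f^\ell(x))\ge0$ for all $\ell\ge1$, where $f^\ell$ is the $\ell$-th iterate. The set $\Lambda=\bigcap_\ell f^\ell(\Xx)$ is a compact interval with $f(\Lambda)=\Lambda$. It contains the fixed points $-1$ and $6$, and hence $[-1,6]$. We show that $\mathbf T\ge0$ on $\Lambda\times\Lambda$. The ranking condition then fails at $z_0=4$ and $v=v'=-1$.

Put $A$ in block triangular form, with each diagonal block irreducible or a $1\times1$ zero block, and argue by induction over the blocks. Let $\mathbf u$ be the part of $\mathbf T$ belonging to a diagonal block $M$ with spectral radius $\rho$. The other components on which $\mathbf u$ depends are nonnegative on $\Lambda\times\Lambda$ by induction, so
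\[
\mathbf u(x,y)\ge M\mathbf u(f(x),y)\qquad(x,y\in\Lambda).
\]
If $\rho<1$, iterating this inequality gives $\mathbf u\ge0$. Otherwise, the Perron--Frobenius theorem provides a left eigenvector $p$ for $\rho$ with positive entries. The function $g=p^T\mathbf u$ satisfies $g(x,y)\ge\rho\,g(f(x),y)$.

If $\rho>1$, following backward orbits in $\Lambda$ gives $g\le0$ on $\Lambda\times\Lambda$. Hence $\mathbf u(x,f^\ell(x))=0$ for all $x\in\Lambda$ and $\ell\ge1$. Viewed as a polynomial in $y$ over the field $\R(x)$, each component of $\mathbf u$ has the infinitely many distinct roots $f^\ell$. So $\mathbf u=0$.

If $\rho=1$, fix $y\in\Lambda$. The forward and backward orbits of $x\in E$ give $g(x,y)=g(4,y)$, so the polynomial $g(\cdot,y)$ is constant. The nonnegative vector $\mathbf u(x,y)-M\mathbf u(f(x),y)$ is then orthogonal to $p$, and so it vanishes. Thus $\mathbf u(x,y)=M^\ell\mathbf u(f^\ell(x),y)$ identically in $x$, for every $\ell$. A nonconstant polynomial in $f^\ell(x)$ has degree at least $4^\ell$ in $x$, so $\mathbf u(\cdot,y)$ is constant. Evaluating it at a preimage $x\in\Lambda$ of $y$ gives $\mathbf u(\cdot,y)=\mathbf u(x,f(x))\ge0$.
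\end{proof}

\subsection{A planar system with no continuous ICC}
With $f$ as above and $g(s)=s(2-s)$, consider the map $(x,s)\mapsto(f(x),g(s))$ on $[-1,7]\times[0,1]$. Let the initial set be $[0,7]\times[0,1]$, and let
\[
V=\big([-1,-\tfrac14]\times[0,1]\big)\cup\big([-1,7]\times[\tfrac25,\tfrac12]\big).
\]
For $\delta=0.01$, an $F_\delta$-path from the initial set visits the first rectangle at most once, as before. Once $s\ge2/5$, every later value of $s$ is at least $g(0.39)-0.01>1/2$, so the second rectangle is also visited at most once. By Theorem~\ref{thm:complete}, the problem has a polynomial DICC of order $1$.

\begin{proposition}
This problem has no ICC, of any order $k$, in which $\Tt_k$ is continuous.
\end{proposition}
\begin{proof}
Suppose that it has one, and write $\Tt=\Tt_k$ and $z_0=(4,0)$. By \eqref{eq:i1}--\eqref{eq:i3} and continuity, $\Tt\ge0$ on every limit of pairs joined by paths of length greater than $k$. As in Proposition~\ref{prop:rigid}, we obtain $\Tt(z_0,(-1,0))<0$ and $\Tt(z_0,(-\frac14,0))\ge0$. Hence $\Tt(z_0,v)=0$ for some $v=(t,0)$ with $-1<t\le-\frac14$.

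Let $v'=(0,\frac12)\in V$. Since $1-g(s)=(1-s)^2$, there are $s_\ell\to0$ with $g^\ell(s_\ell)=\frac12$. We have $f^\ell(t)\to0$, so the $\ell$-th images of the points $(t,s_\ell)$ converge to $v'$. This gives $\Tt(v,v')\ge0$. Since $f(2)=0$, a backward orbit of $2$ provides $a_\ell\to4$ with $f^\ell(a_\ell)=0$. The point $(a_\ell,s_\ell)$ is mapped to $v'$ in $\ell$ steps, which gives $\Tt(z_0,v')\ge0$. But \eqref{eq:i4} requires $\Tt(z_0,v')\le\Tt(z_0,v)-\eta<0$.
\end{proof}

These negative results concern the persistence rules on the given state set. They do not exclude proofs that enlarge the state set with a visit counter, as in~\cite{MTZ23}. Theorem~\ref{thm:ltl} needs no such enlargement.

\section{Conclusion}

On compact state sets, the ranking condition of a continuous ICC can be reduced to its diagonal, and the inductive member of the chain can vary with the target. With these changes, chains of two polynomials are complete for robustly satisfied LTL formulae, and chains of $n+1$ polynomials attain the optimal dependence of the degree on the margin in each fixed dimension. We have not addressed completeness for specifications that hold without a margin, nor the numerical performance of $\mathrm P(r)$, whose constants grow like $r^{-n}$. It also remains open whether the logarithmic factor in Theorem~\ref{thm:complete}(a) is needed.

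\end{document}
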